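\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Prop}[Theorem]{Proposition}
\newtheorem{Cor}[Theorem]{Corollary}
\newtheorem{Def}[Theorem]{Definition}
\newenvironment{Proof}{\medskip\noindent\textbf{Proof.} }{\hspace*{0mm}\hfill$\Box$\medskip}
\def\RRR{\mathbb R}
\def\DDD{\mathbb D}
\def\Expect{{\mathbf E}}
\def\Prob{{\mathbf P}}
\def\Kw{K\!w}
\def\eps{\varepsilon}
\def\ph{\varphi}
\def\th{\vartheta}
\def\leqm{\stackrel\times\leq}
\def\geqm{\stackrel\times\geq}
\def\poly{\mathrm{poly}}

\begin{document}
\title{On the Convergence Speed of MDL\\ for Smoothly Parametrized Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the total expected square loss of MDL when the parameters of an i.i.d.\ model are coded as finite binary fractions. Poland and Hutter proved that this loss is linear in the description length $N$ of the true parameter, provided that a single Bernoulli parameter is distorted by a nondegenerate injective smooth map. We determine how far this result extends. For every function $g(N)=2^{o(N)}$, we construct a real-analytic map of two parameters, without critical points, whose worst-case loss is at least $g(N)$ for all large $N$. This is optimal: every analytic parametrization with positive probabilities has loss $2^{o(N)}$. A smooth non-injective map of one parameter can have loss $2^N/N^3$ infinitely often, and the border between the two regimes is exactly the Denjoy--Carleman condition. For monotone maps the worst case is quadratic, and for semialgebraic maps the linear bound holds in every dimension. The main upper bound rests on a new counting theorem of Pila--Wilkie type.
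\end{abstract}

\section{Introduction}

To apply the Minimum Description Length (MDL) principle to a parametric model, one writes the parameters in binary, pays for every digit, and selects the parameters that give the shortest joint description of model and data. The Bayes mixture uses the same prior weights, but averages instead of selecting. If the true parameters have a description of $N$ bits, then the total expected square loss of the mixture is at most $N\ln 2$ \cite{Sol78,Hut01}. This holds no matter how parameters are mapped to distributions.

How much does this map matter for MDL? For general countable classes the loss bound is of order $2^N$ \cite{PH05}, and Poland and Hutter \cite{PH04,PH06} showed that Bernoulli classes attain it. They also proved a positive result on \emph{parameter identification} \cite[Corollary 11]{PH04}. Let a Bernoulli class be the image of the finite binary fractions under an injective smooth map, some derivative of which does not vanish at the true parameter. Then the loss is $O(N)$, with constants depending on that derivative. They remark that injectivity serves only to simplify the proof, and they expect fast convergence for many common identification problems. We know of no later extension of this result. Other work on two-part MDL bounds the instantaneous risk \cite{BC91}, which gives no finite total, or concerns general countable classes \cite{PH05,LMTY26}.

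Models with many parameters and a non-injective map are common: mixtures, hidden variable models and neural networks are examples. Their Bayesian theory is usually developed for analytic maps \cite{Wat09}. One may thus hope that smoothness, or at least analyticity, makes MDL converge about as fast as the mixture. We keep the code of Poland and Hutter fixed, vary only the map, and find the following.
\begin{enumerate}
\item Analyticity guarantees a loss of $2^{o(N)}$, and no better bound holds, already for two parameters and binary outcomes.
\item Smoothness guarantees almost nothing. Without injectivity, the loss in the above corollary can be $2^N/N^3$. A Denjoy--Carleman class of smooth maps excludes exponential loss if and only if it is quasianalytic.
\item If injectivity is kept and the condition on the derivatives is dropped, the worst case is exactly of order $N^2$.
\item For semialgebraic maps the loss is $O(N)$. For maps that also use $\exp$ and $\ln$, such as sigmoid networks with bounded weights, it is polynomial. The last assertion relies on a recent preprint of Carmon \cite{Car26}.
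\end{enumerate}
All our examples are Bernoulli classes. The upper bounds in items 1, 2 and 4 hold for any finite alphabet and any number of parameters. Probabilities are always assumed to stay away from zero.

The reason behind these results is arithmetic. As in \cite{PH04}, the loss is governed by the number of different \emph{scales} at which simple false models surround the true one. This number can be large only if many binary fractions lie extremely close to one level set of the map. Rational points on and near such sets have been counted by Bombieri and Pila \cite{BP89}, Pila and Wilkie \cite{PW06}, and Habegger \cite{Hab18}. The subpolynomial bounds in these works leave out the algebraic part of the set, where the points can really be numerous. We show that if one counts scales instead of points, nothing has to be left out.

Section \ref{secLR} fixes the setup and collects estimates for likelihood ratios. The analytic and the smooth example are constructed in Section \ref{secLB}. Section \ref{secUB} bounds the loss by the number of scales, and Section \ref{secTame} counts the scales. Monotone maps are the subject of Section \ref{secMon}, and Section \ref{secDC} contains the conclusions.

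\section{Likelihood Ratios}\label{secLR}

A model is a probability vector $\th$ on an alphabet of $A\geq2$ letters. We write $|\cdot|$ for the maximum norm. In the Bernoulli case $A=2$ we identify $\th$ with the probability of a one, so that $|\cdot|$ gives the usual distance. A \emph{parametrization} is a map $\ph$ from $[0,1]^d$ to the probability vectors with all entries at least $\gamma$, for some $\gamma>0$.

Let $\DDD_j$ be the set of multiples of $2^{-j}$ in $[0,1]$ and $\DDD=\bigcup_{j\geq0}\DDD_j$. The length $\ell(t)$ of $t\in\DDD$ is the least $j$ with $t\in\DDD_j$. We use the prefix code of \cite[Section 5]{PH04}, with \emph{complexities}
\[
\Kw(0)=\Kw(1)=2,\qquad
\Kw(t)=\ell(t)+2\lfloor\log_2(\ell(t)+1)\rfloor\ \mbox{ otherwise}.
\]
The complexity of $t\in\DDD^d$ is the sum of the complexities of its coordinates $t^{(1)},\ldots,t^{(d)}$, and its \emph{weight} is $w_t=2^{-\Kw(t)}$. Note that $\Kw(t)\leq j$ implies $t\in\DDD_j^d$.

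The data $x=x_{1:n}$ are drawn i.i.d.\ from $\th_0=\ph(t_0)$, where $t_0\in\DDD^d$. MDL selects a parameter $t^x\in\DDD^d$ maximizing $w_tP(x|\ph(t))$, with ties broken arbitrarily, and predicts with $\th^x=\ph(t^x)$. We study
\[
L(t_0)=\sum_{n=1}^\infty\Expect|\th^{x_{1:n}}-\th_0|^2
\qquad\mbox{and}\qquad
\Lambda_\ph(N)=\max_{\Kw(t_0)\leq N}L(t_0).
\]
As in \cite{PH04}, $f\leqm g$ means $f=O(g)$. The hidden constant may depend on $\ph$, but never on $t_0$.

Let $\alpha$ be the vector of observed frequencies in $x_{1:n}$, and put
\[
z_n=|\alpha-\th_0|,\qquad r(t)=|\ph(t)-\th_0|,\qquad
\lambda_n(t)=\ln\frac{P(x_{1:n}|\ph(t))}{P(x_{1:n}|\th_0)}.
\]
Thus MDL maximizes the \emph{score} $\ln w_t+\lambda_n(t)$.

\begin{Lemma}\label{lemLR}
Let $C_0=A/\gamma$ and $r=r(t)$. Then
\begin{enumerate}
\item[$(i)$] $-C_0n(z_nr+r^2)\leq\lambda_n(t)\leq n(C_0z_nr-2r^2)$,
\item[$(ii)$] $\Prob(z_n\geq y)\leq2A\exp(-2ny^2)$ for all $y\geq0$.
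\end{enumerate}
\end{Lemma}

\begin{Proof}
With $\th=\ph(t)$ and the Kullback-Leibler divergence $D(\cdot\|\cdot)$, we have
\begin{equation}\label{eqLR}
\lambda_n(t)=n\sum_i\big(\alpha^{(i)}-\th_0^{(i)}\big)\ln\frac{\th^{(i)}}{\th_0^{(i)}}-nD(\th_0\|\th).
\end{equation}
Each logarithm has modulus at most $r/\gamma$. Pinsker's inequality and the $\chi^2$ bound give $2r^2\leq D(\th_0\|\th)\leq C_0r^2$. This proves $(i)$. Statement $(ii)$ is Hoeffding's inequality, applied to each letter.
\end{Proof}

For Bernoulli parameters $\th,\th'\in[\frac14,\frac34]$ we may take $C_0=8$, and by \cite[Lemma 2]{PH04},
\begin{equation}\label{eqKL}
2(\th-\th')^2\leq D(\th\|\th')\leq3(\th-\th')^2.
\end{equation}

\section{Lower Bounds}\label{secLB}

In this section all parametrizations are Bernoulli with values in $[\frac14,\frac34]$. The slow class of \cite[Proposition 5]{PH04} consists of equally complex models that approach the truth geometrically. We need a version of this configuration that allows unequal weights and works inside an infinite class.

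\begin{Def}\upshape
Let $\rho_G=\frac1{256(G+1)}$. Distinct parameters $t_0,t_1,\ldots,t_J$ of complexity at most $G$, where $J\geq1$, form a \emph{$G$-chain} for $\ph$ if $r(t)=|\ph(t)-\ph(t_0)|$ satisfies
\[
r(t_J)>0,\qquad r(t_{i+1})<2\rho_G\,r(t_i)\quad(1\leq i<J),
\]
and $r(t)>r(t_1)$ for every other $t\in\DDD^d$ of complexity at most $G$.
\end{Def}

\begin{Lemma}\label{lemChain}
There is an absolute constant $c>0$ such that every $G$-chain satisfies
\[
L(t_0)\geq c\sum_{i=1}^J\frac{w_{t_i}}{W_i},\qquad\mbox{where }
W_i=\max\{w_{t_0},w_{t_i},w_{t_{i+1}},\ldots,w_{t_J}\}.
\]
\end{Lemma}

\begin{Proof}
Fix $i$. Put $\eps=r(t_i)$, $X_n=\lambda_n(t_i)$ and $h=\ln(W_i/w_{t_i})\in[0,G]$. For $n\leq(h+13)/\eps^2$, let $E_{i,n}$ be the event $h+1\leq X_n\leq h+21$. For larger $n$ let it be empty.

We first show that MDL errs by more than $\eps/128$ on $E_{i,n}$. The logit function has slope at least $4$, so (\ref{eqLR}) and (\ref{eqKL}) give $4\eps nz_n\leq X_n+3n\eps^2\leq60(h+1)$. By Lemma \ref{lemLR} $(i)$, every $t$ then satisfies
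\[
\lambda_n(t)\leq120(h+1)\,r(t)/\eps.
\]
The score of $t_i$ is at least $\ln w_{t_i}+h+1=\ln W_i+1$. Let $r(t)\leq\eps/128$. If $\Kw(t)>G$, then $w_t<w_{t_i}$ and $\lambda_n(t)<h+1$. Otherwise $t$ is one of $t_0,t_{i+1},\ldots,t_J$. Then $w_t\leq W_i$ and $r(t)\leq2\rho_G\eps$, whence $\lambda_n(t)<1$. In both cases $t$ has a smaller score than $t_i$.

Next we estimate the probability of the events. Let $\Prob'$ be the law of data drawn from $\ph(t_i)$. Under $\Prob'$, the process $X_n$ is a random walk whose steps have modulus at most $4\eps\leq2$ and mean in $[2\eps^2,3\eps^2]$. Let $\tau$ be the first time with $X_\tau\geq h+10$, so that $X_\tau\leq h+12$. By Wald's identity and Markov's inequality, $\tau\leq(h+12)/\eps^2$ with probability at least $\frac12$. For $0\leq m\leq\eps^{-2}$, the increment $X_{\tau+m}-X_\tau$ is independent of the past, with mean in $[0,3]$ and variance at most $16$. By Chebyshev's inequality it lies in $[-6,9]$ with probability at least $\frac12$. Therefore $\sum_n\Prob'(E_{i,n})\geq\frac14\eps^{-2}$. The likelihood ratio $e^{X_n}$ is at most $e^{h+21}$ on $E_{i,n}$, so
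\[
r(t_i)^2\sum_n\Prob(E_{i,n})\geq\frac{e^{-21}}4\cdot\frac{w_{t_i}}{W_i}.
\]
Finally, $r(t_{i+1})\leq r(t_i)/2$, so the first part shows that for every $n$,
\[
\sum_i\big(r(t_i)/128\big)^2\,\mathbf 1_{E_{i,n}}\leq\tfrac43|\th^{x_{1:n}}-\th_0|^2.
\]
Take expectations and sum over $n$.
\end{Proof}

A chain is defined by finitely many strict inequalities. It therefore survives every change of $\ph$ that is uniformly below some positive tolerance. The next two examples are limits of sequences $(\ph_m)$ in which each step can be made as small as we like. We always choose the steps so small that those following the creation of a chain add up to less than its tolerance. Then every chain is also a chain for the limit.

\begin{Theorem}\label{thAnalytic}
Let $g(N)\geq1$ and $\log g(N)=o(N)$. There are entire functions $f_0,f_1$, real on the real axis, such that
\begin{equation}\label{eqPhi}
\ph(s,y)=\frac12+\frac1{16}\cdot\frac{y-f_0(s)}{f_1(s)-f_0(s)}
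\end{equation}
is analytic in a neighborhood of $[0,1]^2$, satisfies $\frac14\leq\ph\leq\frac34$ and $\partial\ph/\partial y\geq\frac1{10}$ on $[0,1]^2$, and has
\[
\Lambda_\ph(N)\geq g(N)\quad\mbox{for all sufficiently large }N.
\]
\end{Theorem}

The graph of a polynomial with dyadic coefficients contains exponentially many simple parameters. If it is a level curve, a tiny perturbation turns these parameters into chains. Successive polynomial corrections of this kind are the known way to produce transcendental curves with many rational points \cite{Sur02,Pil04}. We perturb two level curves in alternation, in order to cover all large $N$.

\begin{Proof}
We construct polynomials $p_0=\frac14$, $p_1=\frac34$ and $p_{m+2}=p_m+q_m$ with dyadic rational coefficients, where
\begin{equation}\label{eqSmall}
|q_m(s)|\leq2^{-m-5}\quad\mbox{for all complex $s$ with }|s|\leq m+2.
\end{equation}
Then $f_0=\lim p_{2m}$ and $f_1=\lim p_{2m+1}$ are entire. On $[0,1]$, they and their approximations are within $\frac1{16}$ of $\frac14$ and $\frac34$, respectively. This gives all assertions except the one on the loss. Let $\ph_m$ be defined by (\ref{eqPhi}), with $f_0$ and $f_1$ replaced by the members of $\{p_m,p_{m+1}\}$ of even and of odd index. The graph of $p_m$ is exactly the level set $\{\ph_m=v\}$, where $v=\frac12$ or $v=\frac9{16}$.

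Let $T_{m,i}$ be the set of parameters of complexity $i$ on this graph. There is a constant $c_m$ such that $\Kw(s,p_m(s))\leq c_mj$ for all $j\geq1$ and $s\in\DDD_j$. Hence $\sum_{i=1}^N|T_{m,i}|\geq2^{\lfloor N/c_m\rfloor}$ for $N\geq c_m$. As soon as $p_m$ is known, we can therefore fix an integer $N_m$, larger than its predecessors, such that
\begin{equation}\label{eqMany}
\max_{i\leq N}|T_{m,i}|\geq Ng(N)+1\quad\mbox{for all }N\geq N_m.
\end{equation}

When we come to choose $q_m$, the polynomial $p_{m+1}$ is already known. So we may put $G=N_{m+1}$. For each $i\leq G$ with $T_{m,i}\neq\emptyset$, number the elements of $T_{m,i}$ as $t_0,\ldots,t_J$. For a small $\delta>0$ we demand
\[
\ph_{m+1}(t_0)=v+\delta i,\qquad
\ph_{m+1}(t_k)=v+\delta\big(i+\rho_G^{\,k}\big)\quad(1\leq k\leq J).
\]
At a point $(s,p_m(s))$, the expression (\ref{eqPhi}) has nonzero derivative with respect to the function value being changed. Each demand is thus met by a value of $q_m(s)$ that tends to $0$ with $\delta$. The finitely many points involved have distinct first coordinates. Lagrange interpolation gives a polynomial $q_m$ that meets all demands, with bounded degree and with coefficients tending to $0$ as $\delta\to0$.

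The finitely many other parameters of complexity at most $G$ have $\ph_m\neq v$, so their values stay away from $v$ as $\delta\to0$. Values belonging to different $i$ differ by at least $\delta(1-\rho_G)>\delta\rho_G$. For small $\delta$, every $T_{m,i}$ with $i\leq G$ and at least two elements is therefore a $G$-chain for $\ph_{m+1}$. This remains true if the coefficients of $q_m$ are rounded to sufficiently close dyadic rationals. We take $q_m$ small enough for (\ref{eqSmall}) and for all earlier chains.

Now let $N_m\leq N\leq N_{m+1}$. By (\ref{eqMany}), the limit $\ph$ has a chain with $J\geq Ng(N)$ whose members all have the same complexity $i\leq N$. Lemma \ref{lemChain} yields $\Lambda_\ph(N)\geq cNg(N)$.
\end{Proof}

The proof uses little about the code. It works for every prefix code on $\DDD^2$ that spends $O(j)$ bits on the points of $\DDD_j^2$, for instance the prefix Kolmogorov complexity of the parameter pair. Also, by shrinking the $q_m$ we can bring $\ph$ arbitrarily close to an affine map.

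We turn to maps that are merely smooth. Let $M_0=1$, and let the sequence $M_k/k!$ be nondecreasing and log-convex. The \emph{Denjoy--Carleman class} $C\{M\}$ consists of the smooth functions on a neighborhood of the cube whose partial derivatives of order $k$ are bounded by $C^{k+1}M_k$, for some $C$ and all $k$. It is \emph{quasianalytic} if
\begin{equation}\label{eqDC}
\sum_{k=1}^\infty\frac{M_{k-1}}{M_k}=\infty.
\end{equation}
For example, $M_k=k!\,(\ln(k+e))^{ak}$ gives the analytic functions for $a=0$, and a quasianalytic class precisely for $0\leq a\leq1$.

\begin{Theorem}\label{thSmooth}
Assume that (\ref{eqDC}) fails. Then there is $\ph:[0,1]\to[\frac14,\frac34]$ in $C\{M\}$, one-to-one on $\DDD$ and with $\ph'=\frac14$ on $[0,\frac12]$, such that infinitely many $t_0\in\DDD\cap[\frac14,\frac38]$ satisfy
\[
L(t_0)\geq2^N/N^3,\qquad\mbox{where }N=\Kw(t_0).
\]
\end{Theorem}

\begin{Proof}
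Let $\|f\|=\sup_k\sup_t|f^{(k)}(t)|/M_k$. For a compact interval $I$ inside an open interval $U$, there is a smooth \emph{bump} $b:\RRR\to[0,1]$ with $\|b\|<\infty$ that equals $1$ on $I$ and has compact support in $U$. This is the usual construction \cite[Section 1.3]{Hor90}. Convolve the indicator of a slightly larger interval with the uniform densities on $[-a_k,a_k]$, $k\geq1$, where $a_k=\min\{\delta,M_{k-1}/M_k\}$. Then $|b^{(k)}|\leq1/(a_1\cdots a_k)\leqm M_k$, and $\sum_ka_k\to0$ as $\delta\to0$.

Start with $\ph_0(t)=\frac12+\frac14(t-\frac13)\chi(t)$, where $\chi$ is a bump for $[0,\frac12]\subset(-\frac14,\frac34)$. This function lies in $C\{M\}$ and maps $[0,1]$ into $[\frac38,\frac58]$. Each difference $\ph_m-\ph_{m-1}$ will have compact support in $(\frac12,1)$ and norm at most $2^{-m-3}$. So the limit lies in $C\{M\}$ and has the asserted range and slope.

Given $\ph_{m-1}$, choose an open interval $U\subset(\frac34,1)$ on which $\ph_{m-1}=\frac12$. Choose a bump $b$ for an interval $I\subset U$ of positive length $|I|$. For a large $j\geq m$, take $t_0$ with $\ell(t_0)=j$ and $|t_0-\frac13|\leq2^{-j}$. Put $N=\Kw(t_0)$ and $\th_0=\ph_0(t_0)$. The parameters of complexity at most $N$ are exactly those in $\DDD_j$. The function
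\[
\psi=\ph_{m-1}+\big(\th_0-\tfrac12\big)b
\]
equals $\th_0$ on $I$, and $\|\psi-\ph_{m-1}\|\to0$ as $j\to\infty$. List the points of $\DDD_j\setminus\{t_0\}$ at which $\psi=\th_0$ as $t_1,\ldots,t_J$, in order of nondecreasing complexity. They lie in $(\frac12,1)$, and $J\geq2^j|I|-1$. Since $2^j\geq2^N/N^2$, we have $cJ\geq2^N/N^3$ if $j$ is large, where $c$ is the constant of Lemma \ref{lemChain}.

Let $b_i$ be a bump supported in $(\frac12,1)$ that is $1$ at $t_i$ and $0$ on the rest of $\DDD_j$. For small $\delta>0$, the points $t_0,\ldots,t_J$ form an $N$-chain for $\psi+\delta\sum_i\rho_N^{\,i}b_i$. By our ordering, $W_i=w_{t_i}$ for all $i$, so this chain forces $L(t_0)\geq cJ$.

The values on $\DDD\cap([0,\frac12]\cup\{1\})$ are distinct, because $\frac13\notin\DDD$. By adding further small multiples of bumps we obtain a function $\ph_m$ that keeps the chain and is one-to-one on $\DDD_j$. This property too consists of finitely many strict inequalities, and we preserve it in the limit.
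\end{Proof}

This $\ph$ satisfies every hypothesis of \cite[Corollary 11]{PH04} except injectivity on $[0,1]$, with the same constants at all the points $t_0$. Thus injectivity cannot be omitted there, even if distinct binary fractions still give distinct models.

\section{Upper Bounds}\label{secUB}

Now let $\ph$ be any parametrization, over any finite alphabet. For $k\geq1$ define the $k$th \emph{scale} and its contribution by
\[
I_k=\{t\in\DDD^d:2^{-k}<r(t)\leq2^{-k+1}\},\qquad
C(k)=4^{-k+1}\sum_{n=1}^\infty\Prob(t^{x_{1:n}}\in I_k),
\]
so that $L(t_0)\leq\sum_kC(k)$. Let $S(j)$ be the number of scales that contain a parameter of complexity at most $j$. The following is a coarse form of \cite[Theorem 8]{PH04}, which is proved for Bernoulli classes in \cite{PH06}. We include a short proof that covers larger alphabets.

\begin{Prop}\label{propUB}
Let $N=\Kw(t_0)$ and $c_0=8/C_0^2$. Then
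\[
L(t_0)\leqm N+\sum_{u=0}^\infty2^{-c_0u}S(N+u).
\]
\end{Prop}

\begin{Proof}
Let $K_k=\min\{\Kw(t):r(t)\leq2^{-k+1}\}$. This sequence is nondecreasing and bounded by $N$. Fix an integer $s$ with $2^{s-1}\geq4C_0$, and write $\eps=2^{-k}$. Suppose that $z_n\leq\eps/C_0$, $t\in I_k$ and $r(t')\leq2^{-k-s+1}$. Lemma \ref{lemLR} $(i)$ gives $\lambda_n(t)\leq-n\eps^2$ and $\lambda_n(t')\geq-n\eps^2/2$, so
\begin{equation}\label{eqDrift}
\lambda_n(t)-\lambda_n(t')\leq-n\eps^2/2.
\end{equation}
Choose $t'$ of complexity $K_{k+s}$. We see that $t^x\in I_k$ requires either $z_n>\eps/C_0$ or $n\eps^2\leq2(K_{k+s}-K_k)\ln2$. With Lemma \ref{lemLR} $(ii)$, this gives
\begin{equation}\label{eqScale}
C(k)\leqm1+K_{k+s}-K_k,\qquad\mbox{where }\ \sum_k(K_{k+s}-K_k)\leq sN.
\end{equation}
So the scales counted by $S(N)$ contribute $O(N+S(N))$.

Assume now that the least complexity in $I_k$ is $N+u$ with $u\geq1$. If $t\in I_k$ is selected, then its score is at least that of $t_0$. Hence, with $r=r(t)$,
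\[
u\ln2\leq n(C_0z_nr-2r^2)\leq nC_0^2z_n^2/8.
\]
In particular $C_0z_n\geq2\eps$, and so $2nz_n^2\geq(8u\ln2+4n\eps^2)/C_0^2$. Lemma \ref{lemLR} $(ii)$ yields $C(k)\leqm2^{-c_0u}$. There are at most $S(N+u)$ such scales.
\end{Proof}

\section{Tame Parametrizations}\label{secTame}

It remains to bound $S(j)$. The applications in \cite[Section 5]{PH04} do this by showing that simple false models keep a certain distance from the truth. For analytic maps there is no such separation, since $\delta$ in the proof of Theorem \ref{thAnalytic} is arbitrarily small. We will bound the number of occupied scales without locating them.

A \emph{structure} is a collection of subsets of the spaces $\RRR^n$, called definable, that contains the semialgebraic sets and is closed under Boolean operations, products and projections. It is \emph{o-minimal} if the definable subsets of $\RRR$ are finite unions of points and intervals. It is \emph{polynomially bounded} if every function $\RRR\to\RRR$ with definable graph grows at most polynomially. We call a function \emph{tame} if its graph is definable in a polynomially bounded o-minimal structure. Semialgebraic functions are tame. So are the restrictions to the cube of analytic functions \cite{vdD86}, and of functions in a quasianalytic class $C\{M\}$ \cite{RSW03}, with one structure serving for the whole class.

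We use three known facts about such a structure. A \emph{$\nu$-chart} is a $C^\nu$ map $\psi:(0,1)^{d-1}\to[0,1]^d$ with $|\partial^\beta\psi|\leq\beta!$ for all multi-indices $\beta$ of order at most $\nu$. A \emph{hypersurface of degree $D$} is the zero set of a nonzero real polynomial of degree at most $D$.
\begin{enumerate}
\item[(P)] \emph{Preparation} \cite[Theorem 2.1]{DS02}. Let $F:\RRR^n\times\RRR\to\RRR$ be definable. Then $\RRR^{n+1}$ is covered by finitely many definable sets, on each of which
\[
F(v,y)=b(v)\,|y-c(v)|^q\,u(v,y)\quad\mbox{wherever }y\neq c(v).
\]
Here $b$, $c$ and the power function $y\mapsto y^q$ are definable, and $\frac12\leq u\leq2$.
\item[(Y)] \emph{Yomdin--Gromov parametrization} \cite{PW06}, \cite[Theorem 1.3]{BD22}. Let $(Z_a)$ be a definable family of subsets of $[0,1]^d$ with empty interior, and let $\nu\geq1$. Each $Z_a$ is covered by the images of a bounded number of $\nu$-charts, the bound being independent of $a$.
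\item[(C)] \emph{Cell decomposition} \cite[Lemma 2.3]{BD22}. For each $D$ there are finitely many semialgebraic families $(Y^i_P)$, indexed by the nonzero polynomials $P$ of degree at most $D$, with $\{P=0\}=\bigcup_iY^i_P$. For each $i$, there is a coordinate whose deletion is injective on every $Y^i_P$.
\end{enumerate}

The next lemma is the determinant method of Bombieri and Pila \cite{BP89}, applied to points near a set. Compare \cite{Hab18} for a related statement.

\begin{Lemma}\label{lemDet}
Let $D,j,\nu\geq1$ and $\mu=\binom{D+d}d$.
\begin{enumerate}
\item[$(i)$] Assume $\mu\geq2\nu^{d-1}$ and put $\delta=2^{-11dDj}$. The points of $\DDD_j^d$ within distance $\delta$ of the image of a $\nu$-chart lie on at most $\lceil2d\,\delta^{-1/\nu}\rceil^{d-1}$ hypersurfaces of degree $D$.
\item[$(ii)$] There is $B=B(d,D)$ with the following property. If $Z\subset[0,1]^d$ lies on a hypersurface of degree $D$, then the points of $\DDD_j^d$ within distance $2^{-Bj}$ of $Z$ lie on a single hypersurface of degree $D$.
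\end{enumerate}
\end{Lemma}

\begin{Proof}
A set lies on a hypersurface of degree $D$ if, for any $\mu$ of its points, the matrix of the $\mu$ monomials of degree at most $D$ at these points is singular. For points of $\DDD_j^d$ the determinant is an integer multiple of $2^{-Dj\mu}$. So it suffices to show that its modulus is smaller than this number. Declare the monomials orthonormal. The modulus does not change if they are replaced by another orthonormal basis of polynomials. On the cube, a polynomial of norm one is bounded by $\mu\leq2^{dD}$ and has Lipschitz constant at most $\mu D$.

For $(ii)$, let one basis element vanish on $Z$. The determinant is then $O(2^{-Bj})$ with a constant depending only on $d$ and $D$, and a large $B$ suffices.

For $(i)$, divide the domain of the chart $\psi$ into $\lceil2d\,\delta^{-1/\nu}\rceil^{d-1}$ cubes of side at most $h=\delta^{1/\nu}/(2d)$, and consider one of them. Require all derivatives of $P\circ\psi$ of order less than $\nu$ to vanish at its center. These are at most $\nu^{d-1}\leq\mu/2$ linear conditions on $P$. Choose an orthonormal basis in which at least $\mu/2$ elements $P$ satisfy them.

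Let $Q$ be a monomial of degree at most $D$, and let $\beta$ have order $\nu$. By Leibniz' rule, $|\partial^\beta(Q\circ\psi)|/\beta!$ is at most the coefficient of $y^\beta$ in $\prod_{l=1}^{d-1}(1-y_l)^{-D}$. Evaluating at $y_l=\frac12$ bounds this coefficient by $2^{dD+\nu}$. There are at most $d^\nu$ such $\beta$, so Taylor's formula gives
\[
|P\circ\psi|\leq\mu2^{dD}(2dh)^\nu=\mu2^{dD}\delta
\]
on the small cube. At points of $[0,1]^d$ within distance $\delta$ of its image, we get $|P|\leq\mu(2^{dD}+D)\delta\leq2^{3dD}\delta$. The determinant for $\mu$ such points has modulus at most
\[
\mu!\,2^{3dD\mu}\delta^{\mu/2}\leq\big(2^{4dD}\delta^{1/2}\big)^\mu<2^{-Dj\mu}.
\]
So one hypersurface per cube is enough.
\end{Proof}

For $f:[0,1]^d\to\RRR$, let
\[
V(f,j)=\{\log_2|f(t)|:t\in\DDD_j^d,\ f(t)\neq0\}.
\]
Let $\sigma(f,j)$ be the number of distinct integers $\lceil v\rceil$ with $v\in V(f,j)$. This is the number of orders of magnitude that $f$ takes on the grid.

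\begin{Theorem}\label{thCount}
Let $(a,t)\mapsto f_a(t)$ be a tame function on $\RRR^m\times[0,1]^d$. Uniformly in $a$ and $j\geq1$, we have
\begin{enumerate}
\item[$(i)$] $\sigma(f_a,j)\leqm2^{\eps j}$ for every fixed $\eps>0$,
\item[$(ii)$] $\sigma(f_a,j)\leqm j$ if the function is semialgebraic or if $d\leq1$.
\end{enumerate}
\end{Theorem}

\begin{Proof}
We prove the following by induction on $d$, for all families at once. For every $\eps>0$, the set $V(f_a,j)$ is covered by $O(2^{\eps j})$ intervals of length $O(j)$, uniformly in $a$ and $j$. In case $(ii)$ the same holds for $\eps=0$. This implies the theorem. For $d=0$ there is at most one value.

Let $d\geq1$ and write $t=(t',y)$. Extend $f_a(t',y)$ by zero and apply (P) with $v=(a,t')$. It suffices to treat those $t$ for which $(a,t)$ lies in one fixed set of the cover. Let $\bar c$ be the point of $[0,1]$ nearest to $c=c(a,t')$, and let $Z_a\subset[0,1]^d$ be the graph of $t'\mapsto\bar c$. The $Z_a$ form a definable family of sets with empty interior.

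We claim that there are constants $B$ and $D$ such that the points of $\DDD_j^d$ within distance $2^{-Bj}$ of $Z_a$ lie on $O(2^{\eps j/2})$ hypersurfaces of degree $D$. For $\eps>0$, put $\nu=\lceil22d^2D/\eps\rceil$. Since $\binom{D+d}d\geq D^d/d!$, the hypothesis of Lemma \ref{lemDet} $(i)$ holds for large $D$. Together with (Y), this gives the claim with $B=11dD$. For $\eps=0$ there are two cases. If $d=1$, then $Z_a$ is a point, and at most one grid point is within distance $2^{-3j}$ of it. If the function is semialgebraic, we work in the structure of semialgebraic sets. Then $Z_a$ is described by sign conditions on finitely many polynomials $P_l(a,t)$. As it has empty interior, it lies in the zero set of the product of those $P_l(a,\cdot)$ that do not vanish identically. Lemma \ref{lemDet} $(ii)$ now gives the claim.

Call the grid points in the claim \emph{near} and the others \emph{far}. A far point has $|y-c|\geq|y-\bar c|>2^{-Bj}$. Since $|y-c|\leq1+|c|\leq2+|y-c|$, it follows that
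\[
\tfrac13\,2^{-Bj}\leq\frac{|y-c|}{1+|c|}\leq1.
\]
Put $\tilde f_a(t')=b(a,t')(1+|c(a,t')|)^q$. At far points with $f_a(t)\neq0$ we obtain
\[
\log_2|f_a(t)|=\log_2|\tilde f_a(t')|+O(j).
\]
The family $\tilde f_a$ is definable and $t'\in\DDD_j^{d-1}$. So the induction hypothesis covers these values.

For the near points we use (C). Put $f^i_{a,P}(t'')=f_a(t)$ if $t''$ arises from $t\in Y^i_P\cap[0,1]^d$ by deleting the distinguished coordinate, and $f^i_{a,P}(t'')=0$ if there is no such $t$. These are finitely many definable families in $d-1$ variables, with the coefficients of $P$ as additional indices. Deleting a coordinate maps $\DDD_j^d$ to $\DDD_j^{d-1}$. By the induction hypothesis for $\eps/2$, the values on one hypersurface are covered by $O(2^{\eps j/2})$ intervals of length $O(j)$, uniformly in $a$ and $P$. Multiplying by the number of hypersurfaces completes the induction.
\end{Proof}

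\begin{Theorem}\label{thTame}
Every tame parametrization, in particular every analytic one, satisfies $\Lambda_\ph(N)\leq2^{o(N)}$. If $\ph$ is semialgebraic, or tame with $d=1$, then $\Lambda_\ph(N)\leqm N$.
\end{Theorem}

\begin{Proof}
The function $f_a(t)=|\ph(t)-a|$ is tame, and it is semialgebraic if $\ph$ is. Moreover, $S(j)\leq\sigma(f_{\th_0},j)$. Insert Theorem \ref{thCount} into Proposition \ref{propUB}, with arbitrarily small $\eps<c_0$ in case $(i)$.
\end{Proof}

So Theorem \ref{thAnalytic} is optimal both in the growth of the loss and in the number of parameters. The linear bound covers, for instance, mixtures of product distributions and Bayesian networks with hidden variables, as long as the probabilities stay away from zero. Combining Theorems \ref{thSmooth} and \ref{thTame}, we find the exact amount of smoothness that rules out exponential loss.

\begin{Cor}
The bound $\Lambda_\ph(N)\leq2^{o(N)}$ holds for all parametrizations with components in $C\{M\}$ if and only if $\sum_kM_{k-1}/M_k=\infty$.
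\end{Cor}

Call $\ph$ \emph{elementary} if its components are built from coordinates and real constants by addition, multiplication, $\max$ and $\exp$, and by reciprocals and logarithms of functions positive on the whole cube. An example is a sigmoid or softmax classifier with bounded weights, whose inputs are drawn from a fixed distribution on a finite set. The letters are then the pairs of input and label.

For such maps we can use the quantitative forms of (P), (Y) and (C) in Carmon's preprint \cite{Car26}. No other result of this paper depends on it. We work in the structure analytically generated from the restricted Pfaffian functions. It defines $\exp$ on bounded intervals \cite[Proposition 2.6]{Car26}, and hence all elementary maps. Each definable set or function has a \emph{format} and a \emph{degree}. Call it \emph{$E$-simple} if its format is bounded and its degree is at most $\poly(E)$. All bounds and polynomials below depend only on those assumed for the input.
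\begin{enumerate}
\item[(C$'$)] The structure is sharply o-minimal with sharp cell decomposition \cite[Corollary 3.5]{Car26}. Thus hypersurfaces of degree $E$ are $E$-simple, and boundedly many Boolean operations, products and projections preserve $E$-simplicity. An $E$-simple set is a union of $\poly(E)$ cells that are $E$-simple. On a cell with empty interior, the deletion of some coordinate is injective.
\item[(Y$'$)] An $E$-simple subset of $[0,1]^d$ with empty interior is covered by the images of $\poly(E,\nu)$ many $\nu$-charts \cite[Theorem B]{Car26}.
\item[(P$'$)] If $f$ is $E$-simple, then $[0,1]^d$ is covered by $\poly(E)$ sets, on each of which
\[
|f(t)|=u(t)\prod_{k=1}^d\big|t^{(k)}-c_k(t^{(1)},\ldots,t^{(k-1)})\big|^{q_k}.
\]
The sets and the $c_k$ are $E$-simple, $|q_k|\leq\poly(E)$, and $|t^{(k)}-c_k|\leq1$. The function $u$ is either identically zero, or positive and constant up to a factor $2$ \cite[Theorem C]{Car26}.
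\end{enumerate}

\begin{Theorem}\label{thElem}
Every elementary parametrization satisfies $\Lambda_\ph(N)\leq N^{O(1)}$.
\end{Theorem}

\begin{Proof}
We show by induction on $d$ that $\sigma(f,j)\leq\poly(E,j)$ for $E$-simple $f$. The case $d=0$ is trivial. For $d\geq1$ put $D=2\,d!\,(11dj)^{d-1}$ and $\nu=11dDj$. Then Lemma \ref{lemDet} $(i)$ applies with $\delta=2^{-\nu}$, and it gives $(4d)^{d-1}$ hypersurfaces per chart.

Fix one set of the cover in (P$'$). Where $|t^{(k)}-c_k|>\delta$ for all $k$, the finite values of $\log_2|f|$ lie in one interval of length $\poly(E,j)$. Every other point is within distance $\delta$ of one of the sets $\{t\in[0,1]^d:t^{(k)}=\bar c_k\}$, where the bar again denotes truncation to $[0,1]$. By (Y$'$) and the lemma, the grid points of this kind lie on $\poly(E,j)$ hypersurfaces of degree $D$. Decompose these by (C$'$) and delete a coordinate on each cell. This leaves $\poly(E,j)$ functions of $d-1$ variables, each of them $(E+j)$-simple, and the induction hypothesis applies.

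The functions $|\ph(t)-a|$ are sections of one definable function, so their format and degree are bounded independently of $a$. Hence $S(j)\leq\poly(j)$, and Proposition \ref{propUB} finishes the proof.
\end{Proof}

\section{The Monotone Case}\label{secMon}

We return to one Bernoulli parameter. Here a continuous injective map is strictly monotone. If we keep this hypothesis of \cite[Corollary 11]{PH04} and drop the one on the derivatives, then the linear bound fails, but only by a factor $N$.

\begin{Theorem}\label{thMon}
Let $A=2$ and $d=1$.
\begin{enumerate}
\item[$(i)$] Every strictly monotone parametrization satisfies $\Lambda_\ph(N)\leqm N^2$.
\item[$(ii)$] There is a strictly increasing $C^\infty$ parametrization with $\Lambda_\ph(N)\geqm N^2$ for all large $N$.
\end{enumerate}
\end{Theorem}

\begin{Proof}
We will use that a parameter of length $l$ has weight $2^{-l}(l+1)^{-2}$, up to a factor $4$.

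$(i)$ Let $N=\Kw(t_0)$. By symmetry, it suffices to treat increasing $\ph$ and the loss caused by selecting some $t>t_0$. Let $W(t)$ be the largest weight in $[t_0,t]$. We first bound this loss by a constant times
\begin{equation}\label{eqOrder}
N+\sum_{t>t_0}\frac{w_t}{W(t)}.
\end{equation}
Let $U_k=\max\{w_t:t\geq t_0,\ r(t)\leq2^{-k+1}\}$, and take $s$ as in the proof of Proposition \ref{propUB}. The $U_k$ are nonincreasing powers of two in $[2^{-N},1]$. So $U_{k+s}<U_k$ holds for at most $sN$ scales, and by (\ref{eqScale}) these contribute $O(N)$.

For any other $k$, choose $t'\geq t_0$ with $r(t')\leq2^{-k-s+1}$ and $w_{t'}=U_k$. Let $t\in I_k$ with $t>t_0$, so that $U_k\geq W(t)$. Put $\th=\ph(t)$, $\th'=\ph(t')$ and $Y_n=\lambda_n(t)-\lambda_n(t')$. Since $\th_0\leq\th'<\th$,
\[
\Expect e^{Y_1}=1-\frac{(\th-\th')(\th'-\th_0)}{\th'(1-\th')}\leq1.
\]
Thus $e^{Y_n}$ is a supermartingale. Selecting $t$ requires $Y_n\geq\ln(U_k/w_t)$. By Ville's inequality, this level is ever reached with probability at most $w_t/U_k$. When it is first reached, it is exceeded by at most $\ln\frac1\gamma$. From then on, the expected time spent at or above the level is at most
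\[
\sum_{n\geq0}\Prob\big(Y_n\geq-\ln\tfrac1\gamma\big)\leqm4^k,
\]
by (\ref{eqDrift}) and Lemma \ref{lemLR} $(ii)$. So $t$ contributes $O(w_t/W(t))$, which proves the bound (\ref{eqOrder}).

Now let $0\leq j\leq N$ and consider the range $t-t_0\in[2^{-j},2^{-j+1})$. Here $[t_0,t]$ meets $\DDD_j$, so $W(t)\geqm2^{-j}(j+1)^{-2}$. The range contains at most one point of $\DDD_j$, and at most $2^{l-j}$ points of length $l>j$. Its share of the sum in (\ref{eqOrder}) is therefore
\[
\leqm1+(j+1)^2\sum_{l>j}(l+1)^{-2}\leqm j+1.
\]
The points with $0<t-t_0<2^{-N}$ have length above $N$ and total weight $O(2^{-N})$. As $W(t)\geq2^{-N}$, they add $O(1)$. The total is $O(N^2)$.

$(ii)$ For $m\geq1$ put $t_0=2^{-m}+2^{-2m}$, and let $G$ be the complexity of the parameters of length $4m$. Let $t_1>\cdots>t_J$ be the points of $\DDD_{4m}$ in $(t_0,2^{-m+1}]$. Choose a smooth $h_m\geq0$ that vanishes outside $[2^{-m},2^{-m+1}]$, is positive between consecutive points of $\DDD_{4m}$ in this interval, and satisfies
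\[
\int_{t_0-2^{-4m}}^{t_0}h_m=1,\qquad\int_{t_0}^{t_i}h_m=\rho_G^{\,i}\quad(1\leq i\leq J).
\]
This is possible because the integral over each grid cell can be any positive number. Take $\delta_m>0$ such that $\delta_mh_m$ and its first $m$ derivatives are bounded by $2^{-m-2}$. Then $\ph(t)=\frac12+\sum_m\delta_m\int_0^th_m$ is smooth and strictly increasing, with values in $[\frac12,\frac34]$. For every $m$, the points $t_0,\ldots,t_J$ form a $G$-chain.

Let $m<j<2m$ and consider the range $t_i-2^{-m}\in[2^{-j},2^{-j+1})$. Here $[t_0,t_i]$ does not meet $\DDD_{j-1}$, so $W_i\leqm2^{-j}j^{-2}$. For each $l$ with $j<l\leq2j$, the range contains $2^{l-j-1}$ chain members of length $l$, of total weight $\geqm2^{-j}j^{-2}$. Lemma \ref{lemChain} gives
\[
L(t_0)\geqm\sum_{m<j<2m}j\geq m(m-1).
\]
Since $\Kw(t_0)\leq4m$ for large $m$, the assertion follows with $m=\lfloor N/4\rfloor$.
\end{Proof}

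\section{Discussion and Conclusions}\label{secDC}

Throughout, the prior was the same evenly spread code on the binary fractions, and the loss of the Bayes mixture was at most $N\ln2$. The worst-case loss of MDL nevertheless ranges from linear to exponential. The expectation of Poland and Hutter about common identification problems is confirmed for semialgebraic models (Theorem \ref{thTame}), and up to a polynomial for elementary ones (Theorem \ref{thElem}). It cannot be derived from smoothness or analyticity (Theorems \ref{thAnalytic} and \ref{thSmooth}). Their remark on injectivity is correct for analytic maps of one variable and fails for smooth ones.

Our examples are worst cases, and they are exceptional in the sense of measure. Let $\ph$ be any Bernoulli parametrization, and consider $\ph(t)+\langle\xi,t\rangle$ for small $\xi\in\RRR^d$. Two given points of $\DDD_j^d$ have values closer than $2^{-(2d+2)j}$ only for a set of $\xi$ of measure $O(2^{-(2d+1)j})$. There are $O(2^{2dj})$ pairs. By the Borel-Cantelli lemma and Proposition \ref{propUB}, the loss is $O(N)$ for almost every $\xi$. The upper bounds of Section \ref{secTame} are of a different kind, since they apply to every given map in the class. Their constants depend on the map, and we have not treated probabilities that approach zero.

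One gap remains between the linear and the polynomial bound. Is there an elementary parametrization, for instance a sigmoid network with bounded weights, whose worst-case loss is not $O(N)$? By Proposition \ref{propUB}, the distances to some true models would have to take more than linearly many orders of magnitude on $\DDD_j^d$. The construction of Theorem \ref{thAnalytic} does not provide this, because it adjusts infinitely many coefficients.

\end{document}
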